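\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\PDLsp}{\PDL^{\mathsf{sp}}}
\newcommand{\PDLc}{\PDL^{\mathsf{c}}}
\newcommand{\PDLpref}{\PDL^{\mathsf{pref}}}
\newcommand{\Val}{\mathbb{A}}
\newcommand{\Pt}{\mathrm{Pt}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gen}[1]{\langle #1\rangle}
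\newcommand{\Par}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Representation Theorems for Cumulative Propositional\\ Team Logics that Admit Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which systems of cumulative reasoning allow variables to be forgotten from a conditional knowledge base so that no consequence over the remaining variables changes, whatever conditionals over those variables are added later. A system is a class of System~C entailment relations over finite signatures that is closed under intersection and classical substitution. This covers every extension of System~C by Horn rules. For propositional logic, with team semantics or classical semantics, exactly ten systems admit forgetting. Seven are monotonic, and System~P is the only one of the ten that accommodates exceptions to exceptions. For propositional dependence logic, where preferential models of System~P collapse to classical reasoning, forgetting leads to a replacement: System~C with a split version of the Or rule. This system is represented by the subteam-closed preferential models and is conservative over both classical System~P and dependence logic. It is the only system that admits forgetting, is closed under conditioning, and contains all hierarchies of three teams. Uniform interpolation with side premises holds for the ten propositional systems, but fails for this one.
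\end{abstract}

\section{Introduction}
An agent that reasons with defaults should be able to drop part of its vocabulary without changing what it concludes about the rest. In this paper, we show that this requirement, known as forgetting, largely dictates the rules of cumulative reasoning. We then use it to find the counterpart of System~P for team semantics.

Kraus, Lehmann and Magidor~\cite{KLM} (KLM) represented System~C by cumulative models and System~P, which adds the rule (Or), by preferential models. Kontinen, Meier and Sauerwald~\cite{KMS} (KMS) carried the first theorem over to propositional logic with team semantics ($\TPL$) and to propositional dependence logic ($\PDL$). The second theorem does not carry over. Sauerwald, Meier and Kontinen~\cite{SMK} (SMK) showed that preferential models for $\PDL$ can violate (Or), and that those which satisfy it treat every dependence atom as $\top$. This leaves two questions. What distinguishes System~P among the many classes of cumulative entailment relations? And what should take its place when formulas speak about teams?

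Forgetting answers both. We understand it as reduction of the signature~\cite{Delgrande}, in the form that is robust under later additions, which is called strong persistence in answer set programming~\cite{GKL}. It is a weak form of interpolation. Classifying all logics with interpolation above a given one goes back to Maksimova~\cite{Maksimova}; see \cite{FK,SV} for recent results of this kind. Uniform interpolation is known for some basic conditional logics~\cite{AIJ}. Amir~\cite{Amir} and Gabbay and Schlechta~\cite{GS} study a different notion, namely interpolation inside a fixed non-monotonic entailment relation.

\Par{Contributions.}
We consider all \emph{systems}, that is, classes of System~C entailment relations over finite signatures that are closed under intersection and classical substitution. We call \emph{System~SP} the extension of System~C by the rule
\begin{equation}
\frac{\chi\land\varphi\nm\gamma\qquad\chi\land\psi\nm\delta}{\chi\land(\varphi\lor\psi)\nm\gamma\lor\delta}.\tag{Split}
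\end{equation}
It is modelled on the disjunction substitution rule of natural deduction for dependence logic~\cite{YV}. Classically it is equivalent to (Or). Our results are the following.
\begin{description}
\item[Representation Theorem for System~SP:] Over $\PDL$, System~SP is represented by the preferential models in which each non-empty subteam of a team is at least as normal as the team (Theorem~\ref{thm:rep}). It is conservative over classical System~P and over the entailment of $\PDL$.
\item[Characterisation Theorem for $\PDL$:] System~SP admits forgetting. Conversely, take a system that admits forgetting and is closed under conditioning. If it contains all hierarchies of two teams, it satisfies (Split). If it contains all hierarchies of three teams, it is System~SP (Theorem~\ref{thm:pdl}). A hierarchy is a ranked list of normal cases.
\item[Classification Theorem for $\TPL$:] With no further assumption, exactly ten systems admit forgetting, and each is represented by an explicit class of models (Theorem~\ref{thm:tpl}). System~P is the only one of them in which exceptions can have exceptions (Corollary~\ref{cor:penguin}). The same holds for classical semantics.
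\end{description}
We borrow three tools: the decomposition of choice functions due to Aizerman and Malishevski~\cite{AM} and Danilov~\cite{Danilov}, their correspondence with antimatroids~\cite{Koshevoy}, and the link between interpolation and transferable injections from algebraic logic~\cite{CP}. We include proofs of the versions that we need.

\section{Preliminaries}
A \emph{signature} is a non-empty finite set $N$ of propositional variables. We write $\Val_N$ for the set of its valuations and call the subsets of $\Val_N$ \emph{teams}.

\Par{Team Semantics ($\TPL$ and $\PDL$).}
$\PL$-formulas are built from literals, $\top$ and $\bot$ with $\land$ and $\lor$. A team satisfies a literal if all its members do. Every team satisfies $\top$, only $\emptyset$ satisfies $\bot$, and $\land$ has its usual meaning. We have $X\models\varphi\lor\psi$ if $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$. This defines $\TPL$. Its formulas are \emph{flat}: a team satisfies one exactly when each member satisfies it classically.

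The logic $\PDL$ adds atoms ${=}(\vec a,b)$, which hold in $X$ if any two members of $X$ that agree on $\vec a$ agree on $b$. Its formulas hold in the empty team, are preserved under subteams, and depend only on the variables that occur in them. Conversely, every non-empty family of teams over $N$ that is closed under subteams is defined by a $\PDL$-formula over $N$~\cite{YV}.

\Par{Generic View on Both Logics.}
Let $W$ be a non-empty finite set. For $\PDL$, the \emph{points} over $W$ are the non-empty subsets of $W$, ordered by inclusion. For $\TPL$, they are the elements of $W$, ordered by equality. We write $\Pt(W)$ for this poset and $\dn x$ for the set of points $y\le x$. A \emph{proposition} is a downward closed set of points, and $\top$ also denotes the proposition $\Pt(W)$.

The points that satisfy a formula $\varphi$ over $N$ form a proposition $|\varphi|$ over $\Val_N$, and every proposition arises in this way. The propositions of $\TPL$ are those of classical logic, so all our results on $\TPL$ are also results on classical logic.

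A map $\pi\colon V\to W$ acts on points by taking images. Note that
\begin{equation}\label{eq:back}
y\le\pi x\quad\text{implies}\quad y=\pi x'\text{ for some }x'\le x.
\end{equation}
Hence images $\pi A$ and preimages $\pi^{-1}B$ of propositions are propositions.

\section{System~C, Preferential Models and Forgetting}

\Par{System~C.}
System~C consists of the axiom $\varphi\nm\varphi$ and the rules
\[
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\qquad
\frac{\varphi\models\psi\quad\gamma\nm\varphi}{\gamma\nm\psi}\qquad
\frac{\varphi\land\psi\nm\gamma\quad\varphi\nm\psi}{\varphi\nm\gamma}\qquad
\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\land\psi\nm\gamma}.
\]
System~P adds (Or): from $\varphi\nm\gamma$ and $\psi\nm\gamma$ infer $\varphi\lor\psi\nm\gamma$. We write $\PDLc$ and $\PDLsp$ for the classes of relations that satisfy System~C and System~SP, respectively.

\Par{Preferential Models.}
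A \emph{preferential model} for $\PDL$ is a triple $\langle\mathcal S,\ell,\prec\rangle$ in which $\ell$ labels each state with a team and $\prec$ is a strict partial order. It must be smooth: among the states whose label satisfies a given formula, each is minimal or lies above a minimal one. The model induces $\varphi\nm\psi$ if the labels of the minimal $\varphi$-states satisfy $\psi$. The induced relations form the class $\PDLpref$, and $\PDLpref\subseteq\PDLc$~\cite[Proposition~12]{SMK}.

\begin{definition}
A preferential model is \emph{subteam-closed} if for every state $s$ and every non-empty $Y\subseteq\ell(s)$ there is a state $t$ with $\ell(t)=Y$ such that $r\prec t$ implies $r\prec s$.
\end{definition}

\Par{Choice Functions.}
A \emph{choice function} on $W$ is a map $f$ from propositions to propositions such that $f(A)\subseteq A$ and
\begin{equation}
f(A)\subseteq B\subseteq A\quad\text{implies}\quad f(B)=f(A).\tag{Cum}
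\end{equation}
In System~C the consequences of a formula are closed under conjunction, so over a finite signature there is a strongest one~\cite{KLM,KMS}. The last two rules then amount to (Cum). We therefore identify System~C relations over $N$ with choice functions on $\Val_N$, where $\varphi\nm\psi$ means $f(|\varphi|)\subseteq|\psi|$.

We call $f$ \emph{monotone} if $A\subseteq B$ implies $f(A)\subseteq f(B)$, and \emph{hereditary} if $A\subseteq B$ implies $f(B)\cap A\subseteq f(A)$. We write $f\le g$ for pointwise inclusion and $0$ for the function with constant value $\emptyset$. The following operations yield choice functions:
\begin{align*}
(f\sqcup g)(A)&=f(A)\cup g(A)&&\text{(join)},\\
(\pi_*f)(A)&=\pi f(\pi^{-1}A)&&\text{(image under a map $\pi$)},\\
f^B(A)&=f(A\cap B)&&\text{(conditioning on a proposition $B$)}.
\end{align*}
Join is intersection of entailment relations, and conditioning adds a fixed conjunct to all antecedents. A map $\pi\colon\Val_M\to\Val_N$ is a substitution of classical formulas over $M$ for the variables in $N$. A conditional holds in $\pi_*f$ exactly when its substitution instance holds in $f$.

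Images preserve joins and $\le$. If $W\subseteq V$, we regard a function on $W$ as one on $V$ through the inclusion map. By (Cum),
\begin{equation}\label{eq:supp}
\text{if all values of $f$ are contained in a proposition $E$, then }f(A)=f(A\cap E).
\end{equation}

\Par{Classes of Entailment Relations.}
We now fix the classes to be classified.

\begin{definition}
A \emph{system} $\cK$ assigns to each signature $N$ a set $\cK_N$ of choice functions on $\Val_N$ that contains $0$ and is closed under joins, such that $\pi_*\cK_M\subseteq\cK_N$ for all $\pi\colon\Val_M\to\Val_N$.
\end{definition}

Preimages commute with the connectives and preserve $\models$. So adding any Horn rule schemes to System~C gives a system. The class $\PDLpref$ is also a system, and it is closed under conditioning: one takes disjoint unions of models, relabels states, and deletes states.

For an arbitrary $W$, let $\cK(W)$ consist of the images on $W$ of members of $\cK$. An injection $\iota\colon W\to\Val_N$ has a left inverse, so $f\in\cK(W)$ if and only if $\iota_*f\in\cK_N$. Thus the sets $\cK(W)$ are closed under joins and images, and under conditioning if $\cK$ is.

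\Par{Forgetting.}
Let $\Delta$ be a finite set of conditionals $\varphi\nm\psi$. We write $\Delta\vdash_\cK\kappa$ if every member of $\cK_N$ that satisfies $\Delta$ satisfies the conditional $\kappa$. Here $N$ is any signature containing the variables involved. Its choice is irrelevant, because restriction maps $\Val_M\to\Val_N$ have right inverses.

\begin{definition}
A system $\cK$ \emph{admits forgetting} if for all signatures $N\subseteq M$ and each finite $\Delta$ over $M$ there is a finite $\Delta_N$ over $N$ such that
\begin{equation}\label{eq:forget}
\Delta\cup\Gamma\vdash_\cK\kappa\quad\text{if and only if}\quad\Delta_N\cup\Gamma\vdash_\cK\kappa
\end{equation}
for all finite $\Gamma$ and all $\kappa$ over $N$. It has \emph{uniform interpolation} (with side premises) if \eqref{eq:forget} can be achieved for all $\Gamma,\kappa$ over all signatures $M'$ with $M\cap M'=N$.
\end{definition}

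\begin{example}
Consider System~C for $\TPL$ and $\Delta=\{p\lor q\nm\neg p\}$. The largest choice function satisfying $\Delta$ is the identity, except on the propositions between $|\neg p\land q|$ and $|p\lor q|$. So $\Delta$ has only trivial consequences over $\{p\}$. Yet adding $\top\nm p$ to $\Delta$ yields $\top\nm p\lor q$, then $\top\nm\neg p$, and finally $\top\nm\bot$. Hence $q$ cannot be forgotten.
\end{example}

The next lemma gives the semantic form of both properties. It is proved in the supplemental material.

\begin{lemma}\label{lem:lift}
Let $\cK$ be a system.
\begin{enumerate}[(a)]
\item $\cK$ admits forgetting if and only if the following holds for every map $\pi\colon V\to W$. Whenever $f_0\in\cK(W)$ and $f_1\in\cK(V)$ satisfy $f_0\le\pi_*f_1$, there is $g\in\cK(V)$ with $g\le f_1$ and $\pi_*g=f_0$.
\item $\cK$ has uniform interpolation if and only if the following holds for all signatures $M_1,M_2$ with $N=M_1\cap M_2\ne\emptyset$ and the restriction maps $\pi_i\colon\Val_{M_i}\to\Val_N$ and $\rho_i\colon\Val_{M_1\cup M_2}\to\Val_{M_i}$. Whenever $f_i\in\cK_{M_i}$ satisfy $\pi_{2*}f_2\le\pi_{1*}f_1$, there is $g\in\cK_{M_1\cup M_2}$ with $\rho_{1*}g\le f_1$ and $\rho_{2*}g=f_2$.
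\end{enumerate}
\end{lemma}
In (a) we call $g$ a \emph{lift of $f_0$ into $f_1$}. In (b) we call it an \emph{amalgam}.

\section{Representation Theorems}
We start with a known decomposition, which applies to both logics. A sequence $s=(x_1,\dots,x_k)$ of points defines the \emph{hierarchy} $[s]$ of length $k$ by
\[
[s](A)=\{\,y\in A\mid y\le x_j\text{ for some $j$ with }x_1,\dots,x_{j-1}\notin A\,\}.
\]
Thus $x_1$ and its parts are normal. If $x_1$ is ruled out, then $x_2$ and its parts become normal as well, and so on. For $\TPL$, the hierarchy chooses the first entry that lies in $A$. Deleting a later repetition of an entry does not change $[s]$, and \eqref{eq:back} gives $\pi_*[s]=[\pi s]$.

Let $C_s$ be the proposition of all points that lie above no entry of $s$. We call $s$ \emph{$f$-admissible} if $x_j\in f(C_{(x_1,\dots,x_{j-1})})$ for all $j$. Such a sequence has no repetitions.

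\begin{proposition}[Danilov~\cite{Danilov}, extending \cite{AM}]\label{prop:dan}
Let $f$ be a choice function on $W$.
\begin{enumerate}[(a)]
\item Every $f$-admissible sequence with no entry in the proposition $A$ can be extended, by minimal points of $\Pt(W)\setminus A$, to an $f$-admissible sequence $t$ with $f(C_t)=f(A)$.
\item Joins of hierarchies are hereditary choice functions. If $f$ is hereditary, it is the join of the hierarchies $[s]$ with $f$-admissible $s$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) While $f(C_t)\not\subseteq A$, append a minimal point of $f(C_t)\setminus A$ to the current sequence $t$. This point is minimal outside $A$. Each step shrinks $C_t$ and keeps $A\subseteq C_t$. At the end, (Cum) applies.

(b) Heredity of $[s]$ is immediate. If $[s](A)\subseteq B\subseteq A$, then $A$ and $B$ contain the same first entry of $s$, or both contain none. This gives (Cum). Joins preserve both properties.

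Let $f$ be hereditary and $s$ admissible. If $j$ witnesses $y\in[s](A)$, then $A\subseteq C:=C_{(x_1,\dots,x_{j-1})}$ and $y\in f(C)$, so $y\in f(A)$. Conversely, let $y\in f(A)$. Apply (a) to the empty sequence and append $y$. The resulting hierarchy chooses $y$ from $A$.
\end{proof}

\subsection{Propositional Dependence Logic}
We first show that KLM's theorem for System~P has an exact counterpart for System~SP.

\begin{theorem}\label{thm:rep}
For an entailment relation for $\PDL$ over a finite signature, the following are equivalent:
\begin{enumerate}[(a)]
\item It satisfies System~SP.
\item It is given by a hereditary choice function.
\item It is induced by a subteam-closed preferential model.
\end{enumerate}
\end{theorem}
\begin{proof}
In all three cases the relation satisfies System~C. Let $f$ be its choice function.

\smallskip\noindent[(a)$\Rightarrow$(b)] Let $A\subseteq B$ and $X\in f(B)\cap A$. Let $\chi,\varphi,\gamma$ define $B,A,f(A)$, and let $\psi$ hold in exactly the teams disjoint from $X$. Every team $T$ splits into $T\cap X$ and $T\setminus X$, so $\varphi\lor\psi\equiv\top$. From $\chi\land\varphi\nm\gamma$ and $\chi\land\psi\nm\psi$ we obtain $\chi\nm\gamma\lor\psi$. Hence $X\models\gamma\lor\psi$. No non-empty subteam of $X$ satisfies $\psi$, so $X\in f(A)$.

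\smallskip\noindent[(b)$\Rightarrow$(a)] Assume the premises of (Split), and put $B=|\chi\land(\varphi\lor\psi)|$. Let $X\in f(B)$ and write $X=Y\cup Z$ with $Y\models\varphi$ and $Z\models\psi$. If $Y\ne\emptyset$, then $Y$ lies in $f(B)$ and in $|\chi\land\varphi|\subseteq B$, and so in $f(|\chi\land\varphi|)$. Thus $Y\models\gamma$ in any case. Likewise $Z\models\delta$.

\smallskip\noindent[(b)$\Rightarrow$(c)] For a hierarchy $[X_1,\dots,X_k]$, take the states $(j,Y)$ with $\emptyset\ne Y\subseteq X_j$, labelled by $Y$. Put $(i,Y)\prec(j,Z)$ if $i<j$ and $Y=X_i$. This is a finite strict partial order, and the model is subteam-closed. A state $(j,Y)$ with $Y\in A$ is minimal among the states with label in $A$ exactly when $X_1,\dots,X_{j-1}\notin A$. So the model induces the hierarchy. By Proposition~\ref{prop:dan}, a disjoint union of such models induces $f$.

\smallskip\noindent[(c)$\Rightarrow$(b)] Let $\varphi\models\chi$ and $Y\in f(|\chi|)\cap|\varphi|$. Then $Y\subseteq\ell(s)$ for a minimal $\chi$-state $s$. The state $t$ given by subteam closure is a $\varphi$-state with no $\chi$-state below it. So it is a minimal $\varphi$-state, and $Y\in f(|\varphi|)$.
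\end{proof}

Read for singleton teams, the same proof gives the equivalence of (a) and (b) for $\TPL$. On flat formulas $\land$ distributes over $\lor$ and $\gamma\lor\gamma\equiv\gamma$, so (Split) and (Or) are interderivable. Hence the hereditary functions for $\TPL$ are the relations of System~P. For $\PDL$, the new system avoids the collapse found by SMK.

\begin{corollary}
In $\PDLsp$, the conditional $\varphi\nm\psi$ follows from the empty set if and only if $\varphi\models\psi$. On conditionals between $\PL$-formulas, consequence in $\PDLsp$ is consequence in classical System~P.
\end{corollary}
\begin{proof}
The identity is the largest choice function, and it is hereditary. This gives the first claim. The restriction of a member of $\PDLsp$ to $\PL$-formulas satisfies System~P. Conversely, every classical System~P relation is a join of hierarchies $[v_1,\dots,v_k]$. It is the restriction of the join of the hierarchies $[\{v_1\},\dots,\{v_k\}]$.
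\end{proof}

Our main result for $\PDL$ says that forgetting forces this choice of rule.

\begin{theorem}\label{thm:pdl}
The system $\PDLsp$ admits forgetting, is closed under conditioning, and contains all hierarchies. Conversely, let $\cK$ be a system for $\PDL$ that admits forgetting and is closed under conditioning.
\begin{enumerate}[(a)]
\item If $\cK$ contains all hierarchies of length two, then $\cK\subseteq\PDLsp$.
\item If $\cK$ contains all hierarchies of length three, then $\cK=\PDLsp$.
\end{enumerate}
\end{theorem}

The hypothesis of (a) is mild. It holds as soon as each single default $\top\nm\alpha$, with $\alpha$ a $\PL$-formula, has the same consequences in $\cK$ as in System~C. Indeed, the largest choice function with $f(\top)\subseteq\dn X$ is $[X,\Val_N]$, and conditioning it on $\dn X\cup\dn Y$ gives $[X,Y]$.

Conditioning clearly preserves heredity. The remaining claims are the next three propositions.

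\begin{proposition}
$\PDLsp$ admits forgetting.
\end{proposition}
\begin{proof}
Let $f_0\le\pi_*f_1$ with $f_0,f_1$ hereditary. Let $s=(X_1,\dots,X_k)$ be $f_0$-admissible. We find an $f_1$-admissible $t$ with $[\pi t]=[s]$. By Proposition~\ref{prop:dan}(b), the join of these hierarchies $[t]$ is then a lift.

Suppose that $t$ is $f_1$-admissible and that $\pi t$ becomes $(X_1,\dots,X_j)$ after deleting later repetitions, where $j<k$. Put $D=C_{(X_1,\dots,X_j)}$. No entry of $t$ lies in $\pi^{-1}D$. By \eqref{eq:back}, every minimal point outside $\pi^{-1}D$ is mapped to one of $X_1,\dots,X_j$. So Proposition~\ref{prop:dan}(a) extends $t$, adding only repetitions to $\pi t$, until $f_1(C_t)=f_1(\pi^{-1}D)$. Now $X_{j+1}\in f_0(D)\subseteq\pi f_1(C_t)$, and we append a preimage of $X_{j+1}$ from $f_1(C_t)$.
\end{proof}

The central step is the converse. Given a team $X$ that is chosen from $\top$, we build a member of $\cK$ whose image chooses $X$ whenever $X$ is available. It uses several copies of $X$, of which only the original is chosen from $\top$. A lift must then use the original throughout.

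\begin{proposition}\label{prop:force}
Under the hypotheses of Theorem~\ref{thm:pdl}(a), every member of $\cK$ is hereditary.
\end{proposition}
\begin{proof}
Let $f\in\cK(W)$, $A\subseteq B$ and $X\in f(B)\cap A$. We must show $X\in f(A)$. After replacing $f$ by $f^B$, we may assume $X\in f(\top)$. Note that $\cK$ contains all hierarchies $[Z]=[Z,Z]$.

Take a new element $e$. Put $Y=X\cup\{e\}$ and $\partial=\Pt(Y)\setminus\{Y\}$. Let $\sigma\colon W\to Y$ fix $X$ pointwise and send everything else to $e$. Let $V$ be the disjoint union of $W$, a copy $U$ of $X$, and two copies $Y^1,Y^2$ of $Y$. For $Z\subseteq Y$, let $Z^1,Z^2$ be its copies. Define $\rho\colon V\to Y$ as follows: it equals $\sigma$ on $W$, sends the elements of $U$ and $Y^2$ to their originals, and sends all of $Y^1$ to $e$.

\smallskip\noindent[Step 1] We find $g\in\cK(V)$ such that
\begin{enumerate}[(i)]
\item $g\le f_1:=f\sqcup[U]\sqcup\bigsqcup_{Z\in\partial}[Z^1]$,
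\item $U\notin g(\top)$, and
\item $X\in\rho_*(f\sqcup g)(\partial)$.
\end{enumerate}
If $Y\notin\sigma_*f(\top)$, then (Cum) gives $\sigma_*f(\partial)=\sigma_*f(\top)\ni X$, and $g=0$ works.

Now assume $Y\in\sigma_*f(\top)$. Let $\pi\colon V\to Y\cup U$ equal $\sigma$ on $W$, fix $U$ pointwise, and send the elements of $Y^1$ and $Y^2$ to their originals. Then $\pi_*f$ chooses $Y$ from every proposition that contains $Y$, and the hierarchies $\pi_*[Z^1]=[Z]$ do the same for the proper subteams of $Y$. Hence
\[
[Y,U]\le[Y]\sqcup[U]\le\pi_*f_1.
\]
Let $g$ be a lift of $[Y,U]$ into $f_1$. Then (i) holds, and so does (ii), because $[Y,U](\top)=\dn Y$.

Let $D$ be the proposition of all points over $Y\cup U$ that do not include $Y$. As $U\in[Y,U](D)$ and $U$ is its own only preimage, we have $U\in g(\pi^{-1}D)$. All values of $g$ are contained in
\[
E=\Pt(W)\cup\dn U\cup\{Z^1\mid Z\in\partial\}.
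\]
Both $\pi^{-1}D\cap E$ and $\rho^{-1}\partial\cap E$ equal $\sigma^{-1}\partial\cup\dn U\cup\{Z^1\mid Z\in\partial\}$. So $U\in g(\rho^{-1}\partial)$ by \eqref{eq:supp}, which gives (iii).

\smallskip\noindent[Step 2] Put
\[
d=\bigsqcup_{x\in X}\,[(Y\setminus\{x\})^2,X^2]\qquad\text{and}\qquad f_2=f\sqcup g\sqcup d\in\cK(V).
\]
We claim $[X]\le\rho_*f_2$. Let $C$ be a proposition over $Y$, and let $T\in C$ with $T\subseteq X$. If $T\ne X$, then $T\subseteq Y\setminus\{x\}$ for some $x\in X$, so $T\in\rho_*d(C)$. If $Y\setminus\{x\}\notin C$ for some $x\in X$, then again $T\in\rho_*d(C)$. In the remaining case $T=X$, and $C$ is $\partial$ or $\top$. These two cases are covered by (iii) and by $X\in f(\top)$.

\smallskip\noindent[Step 3] Let $h$ be a lift of $[X]$ into $f_2$, and put $H=h(\top)$. Then $\rho H=\dn X$, so $\rho T=X$ for some $T\in H\subseteq f_2(\top)$. Every team chosen by $f_2$ lies within one of the four parts of $V$. Hence $T$ is $X$, $U$ or $X^2$. We have $T\ne U$ by (ii), and $T\ne X^2$ because $X^2\notin d(\top)$. So $X\in H$.

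By (Cum), $X\in h(H\cup A)\subseteq f_2(H\cup A)$. By (i) and the definition of $d$, this forces
\[
X\in f\bigl((H\cup A)\cap\Pt(W)\bigr).
\]
The teams in $H\cap\Pt(W)$ are subteams of $X$, and $X\in A$. So the argument of $f$ is $A$.
\end{proof}

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:pdl}(b), $\cK$ contains all hierarchies.
\end{proposition}
\begin{proof}
Suppose that $\cK$ contains the hierarchies of length $k\ge3$. Every hierarchy of length $k+1$ is an image of one, $f=[Y_1,\dots,Y_{k+1}]$, whose entries are disjoint, have equal size and cover the underlying set $V$. Let $\pi\colon V\to V$ map each of $Y_1,\dots,Y_{k-1}$ bijectively onto $Y_1$ and fix all other elements. Put
\[
f_0=[Y_1,Y_k,Y_{k+1}]\qquad\text{and}\qquad f_1=[Y_1,\dots,Y_k]\sqcup[Y_{k+1}].
\]
Then $f_0\le\pi_*f_1$. Let $g$ be a lift. It is hereditary by Proposition~\ref{prop:force}. We show $g=f$.

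Suppose $g\not\le f$. As $g\le f_1$, there are $Z\subseteq Y_{k+1}$, $i\le k$ and $C$ with $Z\in g(C)$ and $Y_i\in C$. For $C'=C\cup\dn Y_k$ we have $f_1(C')\subseteq C$, so $g(C')=g(C)\ni Z$. By heredity, $Z\in g(\dn Y_k\cup\dn Z)$. This proposition is its own preimage, and $f_0$ does not choose $Z$ from it. This contradicts $\pi_*g=f_0$.

For the converse, put $D=C_{(Y_1,Y_k)}$. From $Y_{k+1}\in f_0(D)$ we get $Y_{k+1}\in g(\pi^{-1}D)$. Proposition~\ref{prop:dan}(a) gives a $g$-admissible sequence that consists of points outside $\pi^{-1}D$ followed by $Y_{k+1}$. The only such points that $g$ can choose are $Y_1,\dots,Y_k$. As $g\le f$, an entry $Y_j$ must be preceded by all of $Y_1,\dots,Y_{j-1}$. So the sequence is $(Y_1,\dots,Y_{k+1})$, and $f\le g$ by Proposition~\ref{prop:dan}(b).
\end{proof}

Together with Proposition~\ref{prop:dan} and Theorem~\ref{thm:rep}, this proves Theorem~\ref{thm:pdl}. We record two consequences.

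\begin{corollary}
No system that contains $\PDLpref$ and is closed under conditioning admits forgetting. In particular, $\PDLpref$ and $\PDLc$ do not.
\end{corollary}
\begin{proof}
Such a system contains all hierarchies. It also contains the relation of a model with one state, labelled by a team with two elements. This relation is not hereditary.
\end{proof}

\begin{corollary}\label{cor:noui}
No system for $\PDL$ that is closed under conditioning and contains all hierarchies of length two has uniform interpolation. In particular, $\PDLsp$ does not.
\end{corollary}
\begin{proof}
Suppose that $\cK$ is such a system with uniform interpolation. It admits forgetting, so its members are hereditary. Let $a,b,c\in\Val_N$ be distinct, and let $M_1,M_2$ extend $N$ by two different new variables, one each. In either signature, write $v_0,v_1$ for the two extensions of $v\in\Val_N$. Put
\begin{align*}
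f_1&=[\{a_0,b_0\}]\sqcup[\{a_0,c_0\}]\sqcup[\{b_0,c_1\}]&&\text{over }M_1,\\
f_2&=[\{a_0,b_0\},\{a_1,b_1,c_1\}]&&\text{over }M_2.
\end{align*}
The function $\pi_{2*}f_2$ chooses only proper subteams of $\{a,b,c\}$, so $\pi_{2*}f_2\le\pi_{1*}f_1$. Let $g$ be an amalgam.

Let $B$ consist of the points over $\Val_{M_2}$ that do not include $\{a_0,b_0\}$. As $\{a_1,b_1,c_1\}\in f_2(B)$, some team in $g(\rho_2^{-1}B)$ contains extensions $a',b',c'$ of $a,b,c$. Let $Z$ be $\{a',c'\}$ or $\{b',c'\}$, and put $A=\rho_1^{-1}(\dn\rho_1Z)$. No team in $A$ contains extensions of both $a$ and $b$, so $A\subseteq\rho_2^{-1}B$. By heredity $Z\in g(A)$, and hence $\rho_1Z\in f_1(\dn\rho_1Z)$. The first choice of $Z$ gives $\rho_1c'=c_0$, and the second gives $\rho_1c'=c_1$, a contradiction.
\end{proof}

\subsection{Propositional Logic with Team-based Semantics}
For $\TPL$ we determine all systems that admit forgetting. Propositions are now just subsets of $W$.

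By a \emph{family} we mean a set $\cF$ of subsets of $W$ that contains $\emptyset$ and is closed under unions. An element $x$ is \emph{free} in $\cF$ if $\{x\}\in\cF$. We write $\gen{\cdots}$ for the family generated by the listed sets, and abbreviate $\{a,b\}$ as $ab$. The join of families is the family generated by their union, and $\pi\cF=\{\pi F\mid F\in\cF\}$.

Let $\cU_i$ be the class of all joins of the generators in row $i$ below. The letters in a generator need not be distinct, so each class is closed under images. In a fork, we call the $a_j$ the \emph{prongs} and $b$ the \emph{tip}.

\begin{center}
\begin{tabular}{clp{8.2cm}}
\toprule
$i$&Generators ($k\ge1$)&Description of the families in $\cU_i$\\
\midrule
0&none&$\cF=\{\emptyset\}$.\\
1&$\gen{a}$&All elements of members are free.\\
2&$\gen{a,ab}$&As in row 3, and moreover $G$ has at most two elements.\\
3&forks $\gen{a_1,\dots,a_k,a_1\cdots a_kb}$&If $G$ is minimal among the members containing $x$, then all elements of $G\setminus\{x\}$ are free.\\
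4&flags $\gen{a_1,a_1a_2,\dots,a_1\cdots a_k}$&Each non-empty member remains a member after removing a suitable element (antimatroids).\\
5&$\gen{a,ab_1\cdots b_k}$&Each non-empty member contains a free element.\\
6&$\gen{b_1\cdots b_k}$&All families.\\
\bottomrule
\end{tabular}
\end{center}

Each description holds for the generators and is preserved under joins. Conversely, it shows that every member of $\cF$ is a union of members of generators contained in $\cF$. So the two columns agree. We have $\cU_0\subsetneq\dots\subsetneq\cU_6$, where strictness is witnessed by $\gen{a}$, $\gen{a,ab}$, $\gen{a,b,abc}$, $\gen{a,ab,abc}$, $\gen{a,abc}$ and $\gen{ab}$.

A family yields an entailment relation in two ways, the second for $\cF\in\cU_4$ only:
\[
m_\cF(A)=\bigcup\{F\in\cF\mid F\subseteq A\},\qquad
h_\cF(A)=\{x\mid F\cap A=\{x\}\text{ for some }F\in\cF\}.
\]
The first is the relation of the asymmetric model, in the sense of KMS, whose states are the teams in $\cF$ and whose preference relation is empty. The second reads $\cF$ as a set of initial segments of normality orders.

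\begin{theorem}\label{thm:tpl}
For a system $\cK$ for $\TPL$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\cK$ admits forgetting.
\item $\cK$ has uniform interpolation.
\item $\cK$ is one of the ten distinct systems $m(\cU_0),\dots,m(\cU_6)$, $h(\cU_2)$, $h(\cU_3)$, $h(\cU_4)$.
\end{enumerate}
The first seven systems are monotonic, and $h(\cU_4)$ is System~P.
\end{theorem}

The proof rests on a dichotomy: forgetting forces either (Or) or monotonicity.

\begin{proposition}\label{prop:dich}
Let $\cK$ be a system for $\TPL$ that admits forgetting. If $\cK$ contains a hierarchy $[a,b]$ with $a\ne b$, then all its members are hereditary. Otherwise all its members are monotone.
\end{proposition}
\begin{proof}
\noindent[Case $[a,b]\in\cK$] By taking images, $\cK$ contains all hierarchies of length at most two. Let $f\in\cK(W)$, $x\in A\subseteq B$ and $x\in f(B)$. Add new elements $y,z$ to $W$, and put $f_1=f\sqcup[y,x]\sqcup[z]$. Let $\pi$ send $x$ to $b$, the rest of $B\cup\{y\}$ to $d$, and everything else to $a$.

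Then $[a,b]\le\pi_*f_1$ on $\{a,b,d\}$. Indeed, $[z]$ supplies $a$ whenever it is available, $[y,x]$ supplies $b$ at $\{b\}$, and $f$ supplies $b$ at $\{b,d\}$. A lift $g$ satisfies $g(B\cup\{y\})=\{x\}$. By (Cum),
\[
x\in g(A\cup\{y\})\subseteq f_1(A\cup\{y\})=f(A)\cup\{y\}.
\]

\noindent[Case $[a,b]\notin\cK$] Let $f\in\cK(W)$, $A\subseteq B$ and $x\in f(A)$. By (Cum), $f(W)\ne\emptyset$. So constant maps show that $\cK$ contains all hierarchies of length one. Let $\pi$ send $x$ to $b$, the rest of $A$ to $a$, and $W\setminus A$ to $d$.

We first show $x\in f(W)$. Suppose not, and put $u=\pi_*f\sqcup[a]\sqcup[d]$. Then $u$ chooses $b$ from $\{a,b\}$ but not from $\{a,b,d\}$. It does not choose $b$ from $\{b\}$, since otherwise identifying $a$ and $d$ would turn $u$ into $[a,b]$. Hence $b\in u(C)$ implies that $C$ contains exactly one of $a$ and $d$.

On $\{a,d,e,b_1,b_2\}$, let $u_1$ and $u_2$ be the copies of $u$ in which $(a,d,b)$ is renamed to $(a,e,b_1)$ and to $(e,d,b_2)$, respectively. Let $\tau$ send $b_1,b_2$ to $b$ and fix the other elements. We claim $u\le\tau_*(u_1\sqcup u_2)$ on $\{a,d,e,b\}$. Only the element $b$ needs checking, so let $b\in u(C)$. As regards membership in $C$, the element $e$ agrees either with $d$ or with $a$. In the first case $u_1$ chooses $b_1$ from $\tau^{-1}C$. In the second case $u_2$ chooses $b_2$.

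Let $g$ be a lift. The set $g(\{a,e,b_1,b_2\})$ has image $u(\{a,b\})=\{a,b\}$. It omits $b_1$, because $u_1$ does not choose $b_1$ there. So it equals $\{a,b_2\}$, and (Cum) gives $b_2\in g(\{a,b_2\})$. But $u_2$ does not choose $b_2$ from this set. This contradiction shows $x\in f(W)$.

We now show $x\in f(B)$. Let $\sigma$ send $x$ to $b$ and everything else to $a$. If $x\in f(\{x\})$, then $[b]\le\sigma_*f$. A lift $g$ satisfies $g(W)=\{x\}$, so $x\in g(B)\subseteq f(B)$.

If $x\notin f(\{x\})$, put $f_0=\sigma_*f\sqcup[a]$. This function chooses $a$ whenever $a$ is available, and $b$ exactly when both $a$ and $b$ are. Pick $y\in A\setminus\{x\}$. As $x\in f(A)\cap f(W)$, we have $f_0\le\pi_*(f\sqcup[y])$ on $\{a,b,d\}$. A lift $g$ satisfies $x\in g(W)\subseteq A\subseteq B$. So $x\in g(B)\subseteq f(B)\cup\{y\}$.
\end{proof}

Both cases reduce to a single problem about families. Lifts and amalgams of families are defined as in Lemma~\ref{lem:lift}, with $\subseteq$ in place of $\le$. The next two lemmas are proved in the supplemental material.

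\begin{lemma}\label{lem:iso}
The map $m$ is an order isomorphism from $\cU_6$ onto the monotone choice functions. The map $h$ is one from $\cU_4$ onto the hereditary choice functions. Both preserve joins and images.
\end{lemma}

\begin{lemma}\label{lem:seven}
\leavevmode
\begin{enumerate}[(a)]
\item A class of families that contains $\{\emptyset\}$, is closed under joins and images, and has lifts is one of $\cU_0,\dots,\cU_6$.
\item Each of $\cU_0,\dots,\cU_6$ has amalgams.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tpl}]
Clearly (b) implies (a), and Lemmas~\ref{lem:lift}, \ref{lem:iso} and \ref{lem:seven}(b) show that (c) implies (b). Assume (a). By Proposition~\ref{prop:dich} and Lemmas~\ref{lem:iso} and \ref{lem:seven}(a), the system is $m(\cU_i)$ with $i\le6$ or $h(\cU_i)$ with $i\le4$. The maps $m$ and $h$ agree on $\cU_1$. For $i\ge2$, the system $h(\cU_i)$ contains the non-monotone function $[a,b]$. This leaves exactly the ten systems listed.
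\end{proof}

A single knowledge base now suffices to characterise System~P. It says that things are normally not birds, birds are normally not penguins, and penguins are normally birds.

\begin{corollary}\label{cor:penguin}
System~P is the only system for $\TPL$ that admits forgetting and does not derive $p\nm\bot$ from $\Delta=\{\top\nm\neg b,\ b\nm\neg p,\ p\nm b\}$.
\end{corollary}
\begin{proof}
The hierarchy of the valuations described by $\neg b\land\neg p$, $b\land\neg p$ and $b\land p$ satisfies $\Delta$ but not $p\nm\bot$. A monotone $f$ that satisfies $\Delta$ has $f(|p|)\subseteq|\neg b|\cap|b|=\emptyset$.

For $h(\cU_2)$ and $h(\cU_3)$ it suffices to consider the function of a fork with set of prongs $T$ and tip $x$. It chooses $A\cap T$ from $A$ if this is non-empty, and $A\cap\{x\}$ otherwise. Suppose that it satisfies $\Delta$. Then $T$ is disjoint from $|b|$, and hence from $|p|$. If $x\in|p|$, then $x\in|b|$, so $x$ is chosen from $|b|$, contrary to $b\nm\neg p$. So nothing is chosen from $|p|$.
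\end{proof}

\section{Conclusion}
In this paper, we showed that reasoning by cases need not be postulated separately. For propositional logic it holds in every non-monotonic cumulative system that admits forgetting. The systems with forgetting form the following landscape:
\begin{gather*}
m(\cU_0)\subsetneq m(\cU_1)\subsetneq m(\cU_2)\subsetneq\dots\subsetneq m(\cU_6)=\text{all monotone cumulative relations},\\
m(\cU_1)\subsetneq h(\cU_2)\subsetneq h(\cU_3)\subsetneq h(\cU_4)=\text{System~P}.
\end{gather*}
For dependence logic, and under the hypotheses of Theorem~\ref{thm:pdl}, the same requirement selects System~SP. It has a preferential semantics and keeps the meaning of dependence atoms. Forgetting and uniform interpolation coincide for $\TPL$, but not for $\PDL$.

We have not classified the systems for $\PDL$ that admit forgetting but fall outside Theorem~\ref{thm:pdl}(b). It also remains to be seen what forgetting forces in team logics without downward closure, such as inclusion logic and independence logic.

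\appendix
\section*{Supplemental Material}
\section{Complete Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Up to equivalence there are finitely many conditionals over a signature. For $\Delta$ over $M_1$, let $f_\Delta$ be the join of all members of $\cK_{M_1}$ that satisfy $\Delta$. It satisfies exactly the consequences of $\Delta$, and every member of $\cK_{M_1}$ has this form.

(b) Taking $\Gamma=\emptyset$ in \eqref{eq:forget} shows that, up to mutual derivability, the only candidate for $\Delta_N$ is the set of conditionals that hold in $\pi_{1*}f_\Delta$. This set follows from $\Delta$, so the implication from right to left in \eqref{eq:forget} holds. A function $f_2\in\cK_{M_2}$ satisfies $\Delta_N$ if and only if $\pi_{2*}f_2\le\pi_{1*}f_\Delta$.

Suppose that amalgams exist. If $f_2$ is a counterexample to $\Delta_N\cup\Gamma\vdash_\cK\kappa$, then an amalgam of $f_\Delta$ and $f_2$ is a counterexample to $\Delta\cup\Gamma\vdash_\cK\kappa$.

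Conversely, assume \eqref{eq:forget}, and let $f_1=f_\Delta$ and $f_2$ be given. Let $\Gamma$ be the set of conditionals that hold in $f_2$. Let $g$ be the largest member of $\cK_{M_1\cup M_2}$ that satisfies $\Delta\cup\Gamma$. Then $\rho_{1*}g\le f_1$. By \eqref{eq:forget}, a conditional $\kappa$ over $M_2$ holds in $g$ if and only if $\Delta_N\cup\Gamma\vdash_\cK\kappa$, that is, if and only if it holds in $f_2$. So $\rho_{2*}g=f_2$.

(a) The same argument with $M_2=N$ shows that forgetting is equivalent to the existence of lifts along restriction maps $p\colon\Val_M\to\Val_N$. It remains to obtain lifts along an arbitrary $\pi\colon V\to W$.

Choose $N\subseteq M$ and injections $\iota\colon W\to\Val_N$ and $j\colon V\to\Val_M$ with $pj=\iota\pi$. Let $r$ be a left inverse of $j$, and let $g'$ be a lift of $\iota_*f_0$ into $j_*f_1$. Its values are contained in $\Pt(jV)$, so $(jr)_*g'=g'$ by \eqref{eq:supp}. For $g=r_*g'$ we get $g\le f_1$ and $\iota_*\pi_*g=p_*g'=\iota_*f_0$. Hence $\pi_*g=f_0$.
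\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
The function $m_\cF$ is a monotone choice function whose fixed sets are the members of $\cF$. Conversely, the fixed sets of a monotone choice function $f$ form a family, and $f(A)$ is the largest fixed subset of $A$. The claims on order, joins and images follow directly from the definition of $m$.

The map $h$ preserves joins. Indeed, if $(F\cup G)\cap A=\{x\}$, then $F\cap A$ or $G\cap A$ equals $\{x\}$. It sends the flag of prefixes of a sequence $s$ to $[s]$. By Proposition~\ref{prop:dan}(b) and $\pi_*[s]=[\pi s]$, it maps $\cU_4$ onto the hereditary functions and preserves images.

Finally, let $h_\cF\le h_\cG$. We show that each $F\in\cF$ lies in $\cG$, by induction on its size. For non-empty $F$, choose $x\in F$ with $F'=F\setminus\{x\}\in\cF$. Then $F'\in\cG$ and $x\in h_\cF(W\setminus F')$. So some $G\in\cG$ has $G\setminus F'=\{x\}$, and $F=F'\cup G\in\cG$.
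\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seven}(a)]
Let $\cU$ be such a class, and let $i$ be least with $\cU\subseteq\cU_i$. We may assume $i\ge1$. Pick $\cF\in\cU\setminus\cU_{i-1}$. We show that $\cU$ contains the generators of $\cU_i$ with distinct letters. The other generators are images of these.

A constant map sends $\cF$ to $\gen a$, which settles $i=1$. If $i\ge2$, some member contains a non-free element $x$. Send $x$ to $b$ and everything else to $a$, and join the image with $\gen a$. This gives $\gen{a,ab}\in\cU$ and settles $i=2$. For $i\ge3$ we use the following fact.

\begin{quote}
($\ast$) Let $F\in\cF$ be the disjoint union of non-empty sets $L$ and $R$, where $L$ includes a non-empty member. Then some $\cG\in\cU$ with $\cG\subseteq\cF$ has all its members inside $F$ and has a member that meets $R$.
\end{quote}
To see this, lift $\gen{a,ab}$ along the map that sends $L$ to $a$, $R$ to $b$, and the rest to $d$.

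\smallskip\noindent[Case $i=3$] There are $x$ and a minimal member $F$ containing $x$ such that $T=F\setminus\{x\}$ consists of at least two free elements. Apply ($\ast$) with $R=\{x\}$. The only member of $\cG$ containing $x$ is $F$. Joining with all $\gen t$ for $t\in T$ gives the fork with prongs $T$ and tip $x$. An image of it is $\gen{t,t',tt'b}$.

Suppose that $\cU$ contains the fork with prongs $S$ and tip $b$. Join it with $\gen{t'}$, and lift $\gen{t,t',tt'b}$ into the result along the map that collapses $S$ to $t$. The lift has exactly one member containing $b$, namely $S\cup\{t',b\}$. Joining with singletons gives a fork with one more prong.

\smallskip\noindent[Case $i=4$] There are $x$ and a minimal member $F$ containing $x$ such that $F\setminus\{x\}$ has a non-free element. By minimality $x$ is not free, so $F\setminus\{x\}$ also has a free element. Apply ($\ast$) with $R=\{x\}$. Send the free elements of $\cF$ to $a$, send $x$ to $c$, and send the rest to $b$. The image of $\cG$ contains $abc$, and its other non-empty members are among $a$ and $ab$. As it lies in $\cU_4$, it is $\gen{a,ab,abc}$.

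Suppose that $\cU$ contains the flag of $(a_1,\dots,a_k,b)$. Join it with $\gen c$, and lift $\gen{a,ab,abc}$ into the result along the map that collapses all $a_j$ to $a$. The only member of the lift containing $c$ is $a_1\cdots a_kbc$, and its other members belong to the given flag. As the lift lies in $\cU_4$, it is the flag of $(a_1,\dots,a_k,b,c)$.

\smallskip\noindent[Case $i=5$] Some non-empty member $F$ does not remain a member when any one element is removed. It has at least two elements, one of them free. So there is a non-empty member $L$ that is maximal among the members properly included in $F$. The set $R=F\setminus L$ has at least two elements. By maximality, every member inside $F$ that meets $R$ includes $R$. Apply ($\ast$), map $R$ onto $\{b,c\}$ and the rest to $a$, and join with $\gen a$. Every member that includes $R$ meets $L$: it contains a free element, and $R$ contains none, again by maximality. So the result is $\gen{a,abc}$.

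Suppose that $\cU$ contains $\gen{a,ab_1\cdots b_k}$. Join it with $\gen c$, and lift $\gen{a,abc}$ along the map that collapses all $b_j$ to $b$. The only possible lift is $\gen{a,ab_1\cdots b_kc}$.

\smallskip\noindent[Case $i=6$] Some minimal non-empty member $F$ has at least two elements. Lifting $\gen a$ along the map that sends $F$ to $a$ and the rest to $d$ gives $\gen F\in\cU$. So $\gen{bc}\in\cU$. If $\gen{b_1\cdots b_k}\in\cU$, then lifting $\gen{bc}$ into $\gen{b_1\cdots b_k,c}$, with all $b_j$ collapsed to $b$, gives $\gen{b_1\cdots b_kc}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seven}(b)]
Let $\cF_1,\cF_2\in\cU_i$ with $\pi_2\cF_2\subseteq\pi_1\cF_1$. By taking joins, we may assume that $i\ge1$ and that $\cF_2$ is a generator. Say that $u\in\Val_{M_1}$ and $v\in\Val_{M_2}$ \emph{match} if $\pi_1u=\pi_2v$. The valuations over $M_1\cup M_2$ are the matching pairs.

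For $F\in\cF_2$, let $F^*$ be the largest member of $\cF_1$ with $\pi_1F^*\subseteq\pi_2F$. By assumption equality holds, and $F^*$ grows with $F$. The set $\hat F$ of matching pairs in $F^*\times F$ has the projections $F^*$ and $F$. If $i\le5$ and $v$ is free in $\cF_2$, choose a free $u\in\{v\}^*$ and put $\hat v=(u,v)$.

\smallskip\noindent[Cases $i=1,5,6$] The generators $\gen v$, $\gen{v,F}$ and $\gen F$ have the amalgams $\gen{\hat v}$, $\gen{\hat v,\hat F}$ and $\gen{\hat F}$.

\smallskip\noindent[Cases $i=2,3$] Let $\cF_2$ be the fork with prongs $T$ and tip $x$, and put $F=T\cup\{x\}$. Choose $u\in F^*$ matching $x$, free if possible. Let $G\subseteq F^*$ be a minimal member containing $u$. Each $u'\in G\setminus\{u\}$ is free. By the choice of $u$, it does not match $x$, so it matches some $t\in T$.

Take as prongs one such pair $(u',t)$ for each $u'$, together with $\hat t$ for each $t\in T$ not yet used. Take $(u,x)$ as the tip. This fork projects onto $\cF_2$. Its first projection lies in $\cF_1$, since the whole set projects to the union of $G$ and free elements. If $i=2$, then $T$ has one element and $G$ at most two, so there is just one prong.

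\smallskip\noindent[Case $i=4$] Let $\cF_2$ be the flag $\emptyset=F_0\subset\dots\subset F_k$. We build a sequence of matching pairs all of whose prefixes project into $\cF_1$ and $\cF_2$. Suppose that the current sequence has the projections $F_j^*$ and $F_j$, and let $F_{j+1}=F_j\cup\{v\}$. Using a flag in $\cF_1$ that ends in $F_{j+1}^*$, enumerate $F_{j+1}^*\setminus F_j^*$ as $u_1,\dots,u_n$ so that $F_j^*\cup\{u_1,\dots,u_l\}\in\cF_1$ for all $l$.

If $n=0$, append $(u,v)$ for some $u\in F_j^*$ that matches $v$. Otherwise, the maximality of $F_j^*$ shows that $u_1$ matches no element of $F_j$, so it matches $v$. Append $(u_1,v)$, and then $(u_l,v_l)$ for $l=2,\dots,n$, where $v_l\in F_{j+1}$ matches $u_l$. In both cases the projections become $F_{j+1}^*$ and $F_{j+1}$. The flag of the final sequence is an amalgam.
\end{proof}

\end{document}
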